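# Optimal Rates for Factorial Gaussian Models with Overlapping Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

A factorial Gaussian model with $K$ factors of $M$ states each is a mixture of $M^K$ Gaussians. We ask whether the cost of learning it is governed by $M^K$ or by $K$ when the clusters overlap arbitrarily. We assume that each factor is non-degenerate on its own, and impose no separation or incoherence between factors. First, we show that $O(K^2)$ moments determine the model, in every dimension and for all weights, whereas mixture theory asks for $2M^K-1$. Second, we show that the minimax rate for estimating the emission and transition matrices from $T$ observations is $T^{-1/(2K)}$, whatever the value of $M$. The rate for general mixtures of this size is $T^{-1/(4M^K-2)}$. We also find the optimal dependence on the dimension and, for $M\ge3$, the optimal rate near each individual model.

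## 1 Introduction

A Gaussian mixture explains each observation by one hidden cause. A factorial model explains it by $K$ independent causes, each of which contributes one column of its own emission matrix. The causes may be redrawn at every step, or may evolve as Markov chains [2]. Either way, $KM$ columns describe $M^K$ cluster centres.

Sübakan, Traa, Smaragdis and Stein [1] learn the columns in two stages. They locate all $M^K$ centres by clustering, and then take the centres apart. The first stage needs well separated centres and makes no use of the factorial structure. Without separation it is very expensive: for a general mixture of that size, accuracy $\varepsilon$ costs about $\varepsilon^{-(4M^K-2)}$ observations. Does a factorial model really have an exponent that is exponential in $K$?

We show that it does not. Our contributions concern moments and rates.

- **Moments.** The number of moments needed is between $K$ and $O(K^2)$ (Theorems 1 and 5). Polynomially many in $K$ still determine the distribution if we drop the rank assumption of [1] (Theorem 2).
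- **Rates.** The minimax error is of order $T^{-1/(2K)}$ in fixed dimension with unknown noise covariance. In dimension $L\le T$ with identity covariance it is of order $(L/T)^{1/4}+T^{-1/(2K)}$. For $M\ge3$, the rate near a given model is $T^{-1/(2\kappa)}$, where $\kappa$ is the largest number of identical chains in it (Theorems 4 and 5).

So, for $M\ge3$, colliding centres do not by themselves slow the rate. Only repeated chains do.

### 1.1 Notation

We write $\langle a,b\rangle=a^\top b$, also for complex vectors, and $\|\cdot\|$ for the Euclidean norm. Throughout, $K,M\ge2$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Section 2. Afterwards they may depend on $K$, $M$, $\delta$ and, unless we say otherwise, on $L$.

### 1.2 Definitions and Background

**Factor:** A factor is a probability law on $\mathbb R^L$ with mean zero, atoms $\mu_1,\dots,\mu_M$ and positive weights $p_1,\dots,p_M$. We identify it with its transform
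$$f(z)=\sum_m p_m e^{\langle\mu_m,z\rangle},\qquad z\in\mathbb C^L,$$
so that $f(0)=1$ and $\nabla f(0)=0$. The factor is *$\delta$-regular* if
$$\|\mu_i-\mu_j\|\le1\ \text{ for all } i,j,\qquad \Big\|\sum_m \alpha_m\mu_m\Big\|\ge\delta\|\alpha\|\ \text{ whenever }\sum_m\alpha_m=0. \tag{1}$$
The second condition is a quantitative, shift-invariant form of the assumption in [1] that each emission matrix has full column rank. Different factors may coincide, and $K$ may be much larger than $L$.

**Factorial Gaussian Mixture Model (F-GMM):** The observations are
$$x_t=b+\sum_{k=1}^K O^kr_t^k+\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,\Sigma).$$
The columns of $O^k$ are the atoms of the $k$th factor, the indicator vector $r_t^k$ selects one of them according to the weights, and all draws are independent. The unidentifiability found in [1] consists of shifting the matrices $O^k$ by vectors that sum to zero. We remove it by centring the factors and collecting the means in $b$.

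**Factorial Hidden Markov Model (F-HMM):** Here the sequences $(r_t^k)_t$ are independent stationary Markov chains with column stochastic transition matrices $A^k$. The weights are the stationary probabilities. We call $\xi_k=(O^k,A^k)$ a *chain*. An F-GMM is the case where each $A^k$ has equal columns.

**Parameter set and loss:** Fix $0<\delta\le1/(2M)$ and $L\ge M-1$. Let $\Theta$ be the compact set of F-HMMs with $\delta$-regular factors and
$$A^k_{ij}\ge\delta,\qquad \|b\|\le1/\delta,\qquad \delta I\preceq\Sigma\preceq I/\delta .$$
The distance $d$ between two factors, or two chains, is the Euclidean distance between their parameters, minimized over relabellings of the states. For two models, and likewise for two $K$-tuples of factors, we put
$$d(\theta,\theta')=\min_{\varsigma\in S_K}\max_k d(\xi_k,\xi'_{\varsigma(k)}).$$
Up to a constant, $d$ bounds the Wasserstein distance between the centred laws of the cluster centres. The *multiplicity* of a model is the largest number of its chains that are equal up to relabelling.

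**Background:** A mixture of $n$ Gaussians with known common covariance is determined by $2n-1$ moments. Its minimax Wasserstein rate is $T^{-1/(4n-2)}$ on the line [3, 4] and $(L/T)^{1/4}+T^{-1/(4n-2)}$ in dimension $L$ [5]. Uniform weights improve the rate in fixed dimension to $T^{-1/(2n)}$ [6]. With $n=M^K$, these are the best guarantees we know of that apply to all F-GMMs in $\Theta$, or to all those with uniform weights. They do not use (1), but (1) does not remove their exponential exponents: $K$ equal regular factors place the $M^K$ centres on only $\binom{K+M-1}{M-1}$ points.

Earlier results that use product structure assume separation or genericity. Behr and Munk [7] obtain minimax rates for finite alphabet sources with separated centres. Guarantees for overcomplete independent component analysis depend on the conditioning or separation of the columns [8, 9]. For a related product model with binary latent variables, Gordon et al. [10] replace an exponential number of observables by a linear one. Their conclusion is local identifiability at almost every parameter, whereas ours is global and holds at every parameter.

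We borrow several ideas. Uniqueness of factorization for exponential sums goes back to Ritt [11], and the study of convolutions through zeros of transforms is classical [12]. Our contribution is the quantitative theory. Removing summands by finite differences is the Darmois–Skitovich method [13]. The projection step in high dimension is from [5], and the lower bounds use moment matching as in [4, 6].

## 2 Identifiability

In this section we bound the number of moments that two different F-GMMs can share. Shared moments make a difference of two products of transforms vanish to high order at the origin. Such a function must grow quickly relative to its size near the origin, and we show that it cannot. We use three classical facts.

- **Plank theorem [14].** A ball cannot be covered by finitely many slabs whose widths sum to less than its diameter.
- **Turán's inequality [15].** If $E(y)=\sum_{j=1}^n c_je^{i\lambda_jy}$ with real $\lambda_j$, then $|E(y)|\le C^n(1+|y|)^n\max_{[-1,1]}|E|$ for real $y$.
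- **Phragmén–Lindelöf bound.** Let $E(t)=\sum c_\lambda e^{-\lambda t}$ be a finite sum with exponents $\lambda\in[\alpha,\beta]$. If $|E(iy)|\le(\gamma+|y|)^D$ for real $y$, where $\gamma>0$, then
$$|E(t)|\le2^D(\gamma+|t|)^D\max\big(e^{-\alpha\operatorname{Re}t},e^{-\beta\operatorname{Re}t}\big). \tag{2}$$
This is the maximum principle for the bounded function $E(t)e^{\alpha t}(\gamma+t)^{-D}$ on the right half-plane, and its analogue on the left.

**Lemma 1.** *Let $G:\mathbb R^L\to\mathbb C$ be the sum of an affine function and continuous functions $G_1,\dots,G_{n-2}$. Suppose that, for each $j$, every point of $\mathbb R^L$ is within $\rho$ of a period of $G_j$. Then for $r\ge2n\rho$,*
$$|G(y)|\le2^n(1+\|y\|/r)^{2n^2}\max_{\|v\|\le r}|G(v)|.$$

**Proof:** Let $\|y\|>r$. For $j\le n-2$ choose a period $\tau_j$ of $G_j$ within $\rho$ of $y/n$, and put $\tau_{n-1}=\tau_n=y/n$. The product of the $n$ difference operators annihilates every summand of $G$. With $\tau_S=\sum_{j\in S}\tau_j$, this says
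$$\sum_{S\subseteq\{1,\dots,n\}}(-1)^{|S|}G(y-\tau_S)=0.$$
For non-empty $S$,
$$\|y-\tau_S\|\le(1-|S|/n)\|y\|+|S|\rho\le\big(1-\tfrac1{2n}\big)\|y\|.$$
Hence $|G(y)|\le2^n|G(y')|$ for some $y'$ with $\|y'\|\le(1-\frac1{2n})\|y\|$. At most $1+2n\log(\|y\|/r)$ such steps bring us into the ball of radius $r$. $\square$

**Theorem 1.** *Let $N=\lceil CK^2M^2\log(M)/\delta\rceil$. Two F-GMMs with $\delta$-regular factors, the same $\Sigma$, and the same moments of order at most $N$ have the same distribution.*

*More precisely, let $P$ and $Q$ be products of $K$ such factors, let $\Phi=P-Q$, and let $\Phi_N$ be its Taylor polynomial of degree $N$. For every $R$ there is $\Gamma=\Gamma(K,M,\delta,R)$ such that*
$$\sup_{\|z\|\le R}|\Phi|\le\Gamma\sup_{\|z\|\le1}|\Phi_N|. \tag{3}$$

**Proof:** Equal moments give $b=b'$ and $\Phi_N=0$, so it suffices to prove (3). Put $n=2K+2$ and $r=C_0KM^2\log(M)/\delta$, with $C_0$ a large absolute constant.

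We first move away from the zeros of all $2K$ factors. For each pair of atoms in each factor, consider the slab
$$\{a\in\mathbb R^L:\ |\langle\mu_i-\mu_j,a\rangle+\log(p_i/p_j)|\le\log2M\}.$$
There are at most $KM^2$ slabs, each of width at most $2\log(2M)/\delta$. By the plank theorem some $a$ with $\|a\|\le r$ avoids them all. At $a$, one term of each factor exceeds twice the sum of the others. Therefore
$$f(a+iy)=p_me^{\langle\mu_m,a+iy\rangle}(1+e_f(y)),\qquad|e_f(y)|\le\tfrac12\quad(y\in\mathbb R^L).$$
Centring gives $1\le f(a)\le e^r$, so $\frac13\le|f(a+iy)|\le e^r$.

Every $\tau$ with all $\langle\mu_j-\mu_m,\tau\rangle\in2\pi\mathbb Z$ is a period of $e_f$. By (1), the map $\tau\mapsto(\langle\mu_j-\mu_m,\tau\rangle)_{j\ne m}$ has a right inverse of norm at most $1/\delta$. So every point is within $\rho=\pi\sqrt M/\delta$ of a period. Taking principal logarithms of the functions $1+e_f$, we see that Lemma 1 applies to
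$$G(y)=\log P(a+iy)-\log Q(a+iy).$$

Let $h=\max_{\|y\|\le r}|\Phi(a+iy)|$, and suppose first that $3^Kh\le\frac12$. On this ball $|e^G-1|\le3^Kh$. Since $G$ is continuous and $G(0)$ is real, it follows that $|G|\le2\cdot3^Kh$ there. Also $|\Phi(a+iy)|\le e^{Kr}|G(y)|$ for all $y$. Lemma 1 now gives
$$|\Phi(a+iy)|\le e^{CKr}h\,(1+\|y\|/r)^{2n^2}.$$
If $3^Kh>\frac12$, the same bound follows from $|\Phi(a+iy)|\le2e^{Kr}$.

For a real unit vector $u$, the function $t\mapsto\Phi(a+iy+tu)$ has exponents in $[-K,K]$. Applying (2) to it yields
$$|\Phi(a+z)|\le e^{CKr+K\|z\|}\,h\,(2+4\|z\|/r)^{2n^2}\qquad(z\in\mathbb C^L). \tag{4}$$
Since $n^2\le CKr$, we have $|\Phi|\le e^{CKr}h$ on the ball of radius $4r$ about the origin. By Cauchy's estimate, the homogeneous part of degree $j$ is at most $2^{-j}e^{CKr}h$ on the ball of radius $2r$. That ball contains the points defining $h$, so
$$h\le\sup_{\|z\|\le2r}|\Phi_N|+2^{-N}e^{CKr}h.$$
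For the stated $N$ the last term is at most $h/2$. Hence $h\le2(2r)^N\sup_{\|z\|\le1}|\Phi_N|$, and (4) gives (3). $\square$

Lemma 3 below shows that the factors themselves then agree. Without affine independence this can fail, as in
$$\{0,1,2,3\}+\{0,4,8,12\}=\{0,1,4,5\}+\{0,2,8,10\}.$$
The periods used above may also disappear. A different argument still gives a polynomial bound for the distribution, even when $L=1$.

**Theorem 2.** *Consider two F-GMMs with the same $\Sigma$. Suppose that all weights are at least $\delta$, and that distinct atoms within each factor are at distance between $\delta$ and $1$. If the moments agree up to order $N=\lceil(KM/\delta)^{CM}\rceil$, the distributions agree.*

**Proof:** Let $P,Q$ be the two products of factors and put $\eta=\delta/(KM^2)$. By the plank theorem, the real unit ball contains a non-empty open set of vectors $u$ with $|\langle\mu_i-\mu_j,u\rangle|>\eta$ for all pairs within each factor. It suffices to show, for each such $u$, that
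$$G(t)=\frac{d}{dt}\log\frac{P(-tu)}{Q(-tu)}$$
is identically zero. We know that $G$ vanishes to order at least $N$ at $0$.

Up to an exponential, each factor on this line has the form $\sum p_me^{-\lambda_mt}$ with $\lambda_1=0$ and the other $\lambda_m$ in $[\eta,1]$. Let $W$ be the product of these $2K$ sums. Then $\Psi=WG$ is a finite exponential sum with exponents in $[0,2K]$.

For large $\operatorname{Re}t$, geometric series give an absolutely convergent expansion $G=\sum c_\lambda e^{-\lambda t}$. Each $\lambda$ is a non-negative integer combination of the exponents of a *single* factor. So at most
$$n=\lceil2K(1+4K/\eta)^{M-1}\rceil$$
of them lie in $[0,4K]$, and some interval $(\Lambda,\Lambda+1/n)\subset[3K,4K]$ contains none. Let $H$ be the part of the expansion with $\lambda\le\Lambda$. Then
$$WH=\Psi+\Psi_2,$$
where $\Psi_2=W(H-G)$ is a finite sum with exponents at least $\Lambda+1/n$. If $H=0$ then $\Psi=0$, because $\Psi$ and $\Psi_2$ share no exponent, and we are done. Otherwise multiply $G$ by a constant so that $\max_{|y|\le1}|H(iy)|=1$. We derive a contradiction.

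*Upper bound.* We have $|W(iy)|\le1$, so Turán's inequality gives $|WH(iy)|\le C^n(1+|y|)^n$. Let $\chi$ be the indicator of $[-\frac12,2K+\frac12]$ convolved with $n+2$ centred uniform densities of width $1/(n+2)$. It equals $1$ on $[0,2K]$ and $0$ on $[3K,\infty)$. Moreover $\chi(\lambda)=\int k(v)e^{-i\lambda v}dv$, where
$$|k(v)|\le(2K+1)\min\{1,(2n+4)/|v|\}^{n+2}.$$
Thus $\Psi(iy)=\int k(v)\,WH(iy+iv)\,dv$, and
$$|\Psi(iy)|,\ |\Psi_2(iy)|\le n^{Cn}(1+|y|)^n. \tag{5}$$

*Lower bound.* Let $\sigma=C_1n^3$, with $C_1$ a large absolute constant. Apply Turán's inequality and (2) to $H(\sigma+\cdot)$. By our normalization, there is $t_0=\sigma+iy_0$ with $|y_0|\le1$ and
$$|H(t_0)|\ge\sigma^{-Cn}e^{-\Lambda\sigma}.$$
At $t_0$ the constant term of each factor dominates, so $|W(t_0)|\ge(\delta/2)^{2K}\ge n^{-n}$. On the other hand, (2) and (5) give
$$|\Psi_2(t_0)|\le\sigma^{Cn}e^{-\Lambda\sigma}e^{-\sigma/n}.$$
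For large $C_1$ this is less than $\frac12|WH(t_0)|$, and hence $|\Psi(t_0)|\ge e^{-5K\sigma}$.

Finally, (2) and (5) give $|\Psi|\le e^{9K\sigma}$ on $|t|\le4\sigma$. Since $|t_0|\le2\sigma$, the Schwarz lemma yields $2^N\le e^{14K\sigma}$. So $N\le CKn^3$, which fails when the constant in the statement is large enough. $\square$

## 3 Learning

Our estimator fits the empirical transform of the data and has no clustering stage. Gaussian noise multiplies the transform by a function without zeros, so the zeros belong to the factors. At most $K$ factors can vanish at a point. This is why an error $h$ in the transform causes an error of only $h^{1/K}$ in the factors.

### 3.1 Learning the emission matrices from zeros

Let $\mathcal S$ be a compact set of factors with affinely independent atoms, and let $Z(f)\subset\mathbb C^L$ be the zero set of $f$.

**Definition 1.** A *tangent* at $f$ is a function
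$$u(z)=\sum_m\big(\dot p_m+p_m\langle\dot\mu_m,z\rangle\big)e^{\langle\mu_m,z\rangle},$$
where $(\dot\mu,\dot p)\ne0$, $\sum\dot p_m=0$ and $\sum(\dot p_m\mu_m+p_m\dot\mu_m)=0$.

If $f^\nu\ne g^\nu$ both tend to $f$, then a subsequence of $(g^\nu-f^\nu)/d(f^\nu,g^\nu)$ converges locally uniformly to a tangent at $f$.

**Lemma 2.** *For $f\in\mathcal S$, the gradient of $f$ does not vanish on $Z(f)$. Moreover, there is $R=R(\mathcal S,K)$ with the following property. Take at most $3K$ functions, each a tangent at $f$ or a factor $g\in\mathcal S$ other than $f$. If $M=2$, assume that each such $g$ has diameter at most that of $f$. Then $f$ has a zero of norm less than $R$ at which none of these functions vanishes.*

**Proof:** If $f(z)=0$ and $\nabla f(z)=0$, the numbers $p_me^{\langle\mu_m,z\rangle}$ form an affine dependence among the atoms. This is impossible, so $Z(f)$ is a smooth hypersurface. In terms of the independent affine functions
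$$y_m=\langle\mu_m-\mu_M,z\rangle+\log(p_m/p_M),\qquad m<M,$$
its equation is $1+\sum e^{y_m}=0$. In particular,
$$\sum_m \alpha_mp_me^{\langle\mu_m,z\rangle}\text{ vanishes on }Z(f)\text{ only if all }\alpha_m\text{ are equal.} \tag{6}$$

*No tangent vanishes on all of $Z(f)$.* Suppose that $u$ does. Let $\tau\in\mathbb R^L$ have all $\langle\mu_m-\mu_M,\tau\rangle\in2\pi\mathbb Z$. Translation by $i\tau$ preserves $Z(f)$, so
$$e^{-i\langle\mu_M,\tau\rangle}u(z+i\tau)-u(z)=i\sum_m\langle\dot\mu_m,\tau\rangle p_me^{\langle\mu_m,z\rangle}$$
vanishes on $Z(f)$. These vectors $\tau$ span $\mathbb R^L$, so by (6) all $\dot\mu_m$ are equal. A second use of (6) shows that $\dot p$ is proportional to $p$. The two constraints then force $\dot p=0$ and $\dot\mu=0$, a contradiction.

*The case $M\ge3$.* The set $\{v\in(\mathbb C\setminus\{0\})^{M-1}:1+\sum v_m=0\}$ is a complex affine space with $M-1$ distinct hyperplanes removed, so it is connected. With $v_m=e^{y_m}$, a small loop around the hyperplane $v_m=0$ adds $2\pi i$ to $y_m$ and returns the other coordinates to their values. Hence $Z(f)$ is connected, and so is $Z(g)$ for every $g\in\mathcal S$.

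If $g$ vanishes on $Z(f)$, then $Z(f)$ is open and closed in $Z(g)$, so the two sets are equal. Then $g/f$ is entire and has no zeros. By Hadamard's factorization theorem it has the form $e^{\alpha+\beta t}$ on each line through $0$. Its value at $0$ is $1$ and its gradient there is $0$, so $g=f$.

Each given function therefore vanishes only on a nowhere dense subset of $Z(f)$. By compactness we can choose $R$ so that the open ball meets $Z(f)$ for every $f\in\mathcal S$.

*The case $M=2$.* Now $Z(f)$ is the union of the hyperplanes $H_j=\{y_1=i\pi j\}$ with $j$ odd. On $Z(f)$ a tangent equals $e^{\langle\mu_1,z\rangle}$ times a non-zero affine function, so it vanishes identically on at most one $H_j$.

Suppose that $g$ vanishes on $H_j$. Then the coordinate $y_1$ of $g$ equals $\gamma y_1+\gamma'$, with $\gamma,\gamma'$ real and $0<|\gamma|\le1$. Comparing real and imaginary parts gives $\gamma'=0$ and $\gamma j\in\mathbb Z$. If this happens for two different primes $j$, then $\gamma=\pm1$ and $g=f$.

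So among the first $3K+1$ odd primes there is a $j$ for which no given function vanishes identically on $H_j$. Choose $R$ so that the open ball meets all these hyperplanes for every $f\in\mathcal S$. $\square$

**Lemma 3.** *For $\nu=1,2,\dots$ let $(f_k^\nu)$ and $(g_k^\nu)$ be $K$-tuples in $\mathcal S$ at distance $d_\nu>0$. Let $q_\nu,q'_\nu$ be polynomials of degree at most two with bounded coefficients, and put*
$$h_\nu=\sup_{\|z\|\le R}\Big|e^{q_\nu}\prod_kf_k^\nu-e^{q'_\nu}\prod_kg_k^\nu\Big|.$$
*Then $h_\nu/d_\nu^{\kappa}$ does not tend to zero in either of the following cases:*

1. *$\kappa=K$;*
2. *$M\ge3$, the $f_k^\nu$ converge, and no more than $\kappa$ of their limits coincide.*

**Proof:** Suppose that $h_\nu=o(d_\nu^\kappa)$. Put $\varepsilon=\varepsilon_\nu=\min(d_\nu,\,h_\nu^{1/(2\kappa)}+1/\nu)$. Then $\varepsilon\to0$ and $h_\nu=o(\varepsilon^\kappa)$. We pass to subsequences freely, so that all factors, all coefficients and all ratios $d(\cdot,\cdot)/\varepsilon$ have limits, the last possibly infinite.

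Put two of the $2K$ factors in the same *group* if their distance is $o(\varepsilon)$. Call a group *unbalanced* if it contains different numbers of factors from the two tuples. Some group is unbalanced, since otherwise $d_\nu=o(\varepsilon)$. Choose one whose limit has the largest diameter, and let $f^\nu\to f$ be a member of it.

To each factor $g^\nu$ in another unbalanced group we attach a function. It is the limit of $g^\nu$ if that differs from $f$, and the tangent $\lim(g^\nu-f^\nu)/d(f^\nu,g^\nu)$ otherwise. In case 2 we also list all limits of the $f_k^\nu$ that differ from $f$. Lemma 2 gives a zero $z^*$ of $f$ at which no listed function vanishes. Since $\nabla f(z^*)\ne0$, there are zeros $z^\nu$ of $f^\nu$ tending to $z^*$. By construction,
$$|g^\nu(z^\nu)|\ge c\varepsilon\quad\text{for every }g^\nu\text{ in another unbalanced group.} \tag{7}$$

We now magnify around $z^\nu$. For each of the $2K$ factors $g^\nu$, put $a_g=\max(|g^\nu(z^\nu)|,\varepsilon)$. By Taylor's formula, along a subsequence,
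$$g^\nu(z^\nu+\varepsilon w)/a_g\longrightarrow\ell_g(w),$$
where $\ell_g$ is affine. We have $\ell_g(0)=0$ exactly when $g^\nu(z^\nu)=o(\varepsilon)$. In that case $\nabla\ell_g$ is the gradient of a factor at one of its zeros. So no $\ell_g$ is identically zero.

Whether $g^\nu(z^\nu)=o(\varepsilon)$ depends only on the group of $g^\nu$. It holds for the group of $f^\nu$, and by (7) for no other unbalanced group. Thus $\prod_k\ell_{f_k}$ and $\prod_k\ell_{g_k}$ vanish to different orders at $w=0$.

On the other hand, $\prod_ka_{f_k}\ge c\varepsilon^\kappa$. In case 1 this is immediate. In case 2 it holds because $a_{f_k}$ is bounded below unless $f_k^\nu\to f$. Evaluate the difference defining $h_\nu$ at $z^\nu+\varepsilon w$ and divide by $\prod_ka_{f_k}$. The result tends to zero. Hence $\prod_ka_{g_k}/\prod_ka_{f_k}$ has a finite non-zero limit, and $\prod_k\ell_{f_k}$ is a non-zero constant multiple of $\prod_k\ell_{g_k}$. This is a contradiction. $\square$

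### 3.2 Learning the transition matrices

For $\theta\in\Theta$ define
$$\varphi_\theta(z,s)=\mathbb E\exp(\langle z,x_1\rangle+\langle s,x_2\rangle).$$
A chain $\xi$ contributes to $\varphi_\theta$ the multiplicative term
$$\sum_mp_m\phi_m(s)e^{\langle\mu_m,z\rangle},\qquad\phi_m(s)=\sum_jA_{jm}e^{\langle\mu_j,s\rangle}.$$
For fixed real $s$, this is a factor with altered weights.

**Definition 2.** For $s\in\mathbb R^L$, the *tilted factor* $\xi[s]$ has weights proportional to $p_m\phi_m(s)$. Its atoms are the $\mu_m$, recentred for these weights.

Then $\varphi_\theta(z,s)=e^{q(z)}\prod_k\xi_k[s](z)$ with $q$ quadratic. From now on $\mathcal S$ is the compact set of tilted factors of chains occurring in $\Theta$, with $\|s\|\le1$. We take $R$ from Lemma 2 and write $\|\cdot\|_*$ for the supremum over complex $\|z\|\le R$ and real $\|s\|\le1$.

**Theorem 3.** *For all $\theta,\theta'\in\Theta$,*
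$$d(\theta,\theta')^K\le C\|\varphi_\theta-\varphi_{\theta'}\|_*.$$
*If $M\ge3$ and $\theta_0$ has multiplicity $\kappa$, the exponent $K$ can be replaced by $\kappa$ for all $\theta$ in a neighbourhood of $\theta_0$ and all $\theta'\in\Theta$, with $C$ depending on $\theta_0$.*

**Proof:** The real-analytic function $s\mapsto\xi[s]$ determines the labelled chain $\xi$. Its value at $0$ gives $\mu$ and $p$. By stationarity the normalizing sum $\sum_mp_m\phi_m(s)$ equals $\sum_jp_je^{\langle\mu_j,s\rangle}$, so the tilted weights give every $\phi_m$. Linear independence of the exponentials then gives $A$. Differentiating these steps shows that a non-zero first-order change of $\xi$ produces a non-zero first-order change of the function.

If the theorem fails, there are convergent sequences $\theta^\nu,\theta'^\nu$ at positive distance with
$$\|\varphi_{\theta^\nu}-\varphi_{\theta'^\nu}\|_*=o\big(d(\theta^\nu,\theta'^\nu)^\kappa\big).$$
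Here $\kappa=K$ for the first assertion, and $\theta^\nu\to\theta_0$ for the second.

Consider any two of the $2K$ chains, under any labellings. Along a subsequence they are either always equal, or else
$$\frac{\xi^\nu[s]-\xi'^\nu[s]}{\|\xi^\nu-\xi'^\nu\|}$$
converges to a real-analytic function of $s$. By the first paragraph this function is not identically zero. There are finitely many such functions, so we can fix $s$ in the unit ball where none vanishes.

For this $s$ and large $\nu$, tilting shrinks each distance between two of the chains by at most a constant factor. The two tuples of tilted factors are thus at distance at least $c\,d(\theta^\nu,\theta'^\nu)$, and distinct limiting chains give distinct limiting factors. This contradicts Lemma 3. $\square$

### 3.3 Summary of the estimator

> **Algorithm 1: Transform fitting for F-GMM and F-HMM**
>
> **Input:** Observations $x_1,\dots,x_T$, and $K,M,\delta$.
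>
> - Form $\widehat\varphi(z,s)=\frac1{T-1}\sum_{t<T}\exp(\langle z,x_t\rangle+\langle s,x_{t+1}\rangle)$.
> - Choose $\widehat\theta\in\Theta$ minimizing $\|\varphi_\theta-\widehat\varphi\|_*$.
>
> **Output:** The emission and transition matrices of $\widehat\theta$.

**Theorem 4.** *Let $T\ge4$.*

*(a) Algorithm 1 satisfies $\sup_\Theta\mathbb E\,d(\widehat\theta,\theta)\le CT^{-1/(2K)}$.*

*(b) If $M\ge3$ and $\theta_0$ has multiplicity $\kappa$, the same estimator has risk $O(T^{-1/(2\kappa)})$, uniformly in a neighbourhood of $\theta_0$.*

*(c) If $\Sigma$ is known and $L\le T$, there is an estimator with risk at most $C\big((L/T)^{1/4}+T^{-1/(2K)}\big)$ on $\Theta$, where $C$ does not depend on $L$.*

**Proof:** The joint hidden chain has all transition probabilities at least $\delta^K$, so it mixes geometrically. For $(z,s)$ in any fixed complex ball, the summands of $\widehat\varphi$ therefore have bounded variances and geometrically decaying covariances. Hence $\mathbb E|\widehat\varphi-\varphi_\theta|^2\le C/T$ on that ball.

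The supremum of a holomorphic function on a ball is at most a constant times its $L^2$ norm on a larger ball. Thus $\mathbb E\|\widehat\varphi-\varphi_\theta\|_*^2\le C/T$. Since $\|\varphi_{\widehat\theta}-\varphi_\theta\|_*\le2\|\widehat\varphi-\varphi_\theta\|_*$, Theorem 3 and Jensen's inequality give (a) and (b).

For (c), put $D=K(M-1)$. By (a) we may assume $L>D$. The matrix $S=\operatorname{Cov}(x_t)-\Sigma$ has rank at most $D$. Let $\widehat S$ be the sample covariance of the first half of the data, minus $\Sigma$, and let $\Delta=\|\widehat S-S\|_{\rm op}$. The error has three parts.

- The signal is bounded and mixes geometrically, and contributes $O(T^{-1/2})$.
- The cross term is Gaussian given the signal, with expected squared Frobenius norm $O(L/T)$.
- The noise contributes $O(\sqrt{L/T})$, by the standard bound for Gaussian sample covariances.

So $\mathbb E\Delta\le C\sqrt{L/T}$.

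Let $U$ be the span of the top $D$ eigenvectors of $\widehat S$. For a unit vector $v\perp U$, Weyl's inequality gives $v^\top\widehat Sv\le\Delta$, and hence $v^\top Sv\le2\Delta$. All weights are at least $\delta$, so every atom lies within $\sqrt{2\Delta/\delta}$ of $U$. When $\Delta\le c$, the model projected onto $U$ belongs to the parameter set with dimension $D$ and regularity $\delta/2$.

Run Algorithm 1 for that parameter set on the projected second half. Given the first half, the second has density at most $\delta^{-K}$ with respect to its stationary law. The loss is always bounded, so by (a) the risk is at most
$$CT^{-1/(2K)}+C\,\mathbb E\sqrt\Delta+C\Pr(\Delta>c).$$
Jensen's and Markov's inequalities finish the proof. $\square$

### 3.4 On large noise

Theorem 1 also controls the dependence on the noise level. Take an F-GMM in $\Theta$ and replace its covariance by a known $\sigma^2I$ with $\sigma\ge1$. Hermite polynomials estimate the noise-free moments up to order $N$ with expected error at most $C\sigma^N/\sqrt T$, as in [4]. Choose the F-GMM in $\Theta$ whose noise-free moments are closest to these estimates. By (3) and case 1 of Lemma 3, its risk is at most $C(\sigma^{2N}/T)^{1/(2K)}$. For fixed $M$ and $\delta$, accuracy $\varepsilon$ thus costs at most $C\sigma^{O(K^2)}\varepsilon^{-2K}$ observations.

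## 4 Lower Bounds

We now show that all three rates in Theorem 4 are optimal. The hard instances are small perturbations of a model with repeated chains.

**Lemma 4.** *Let $Z$ be a standard Gaussian vector independent of $(Y,V,V')$, where $\|V\|,\|V'\|\le B$. Let $\Lambda$ and $\Lambda'$ be the likelihood ratios of $Y+\varepsilon V+Z$ and $Y+\varepsilon V'+Z$ with respect to $Y+Z$. If their power series in $\varepsilon$ agree below degree $\kappa$, the Kullback–Leibler divergence between the two laws is at most $C(\varepsilon B)^{2\kappa}e^{C\varepsilon^2B^2}$, where $C$ depends only on $\kappa$.*

**Proof:** We have
$$\Lambda=\mathbb E\big[\exp(\varepsilon\langle V,Z\rangle-\varepsilon^2\|V\|^2/2)\ \big|\ Y+Z\big].$$
Expand the exponential in Hermite polynomials. By Gaussian hypercontractivity, the $j$th Hermite polynomial has $L^4$ norm at most $3^{j/2}\sqrt{j!}$. So
$$\|\Lambda-\Lambda'\|_4\le2\sum_{j\ge\kappa}\frac{(\sqrt3\,\varepsilon B)^j}{\sqrt{j!}}\le C(\varepsilon B)^\kappa e^{3\varepsilon^2B^2}.$$
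Jensen's inequality gives $\mathbb E(\Lambda')^{-2}\le e^{3\varepsilon^2B^2}$. The divergence is at most $\mathbb E[(\Lambda-\Lambda')^2/\Lambda']$, and Cauchy–Schwarz completes the proof. $\square$

**Theorem 5.**

*(a) Let $\theta_0\in\Theta$ have multiplicity $\kappa$ and satisfy (1) strictly. On every neighbourhood of $\theta_0$ the minimax risk is $\Omega(T^{-1/(2\kappa)})$.*

*(b) For $L\le T$, the minimax risk on $\Theta$ is at least $c\big((L/T)^{1/4}+T^{-1/(2K)}\big)$, where $c$ does not depend on $L$. This holds even for F-GMMs with uniform weights and $\Sigma=I$.*

*(c) There are two such F-GMMs with different distributions and the same moments up to order $K-1$.*

**Proof:** (a) Let $u$ and $u'$ list the $\kappa$ real points where the Chebyshev polynomial of degree $\kappa$ equals $\frac12$ and $-\frac12$, respectively. They are the roots of two polynomials that differ only in the constant term. So the multisets differ, but every symmetric polynomial of degree less than $\kappa$ takes the same value on both.

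Multiply the emission matrices of the $\kappa$ identical chains by $1+\varepsilon u_k$ to obtain $\theta$, and by $1+\varepsilon u'_k$ to obtain $\theta'$. For small $\varepsilon$ both models lie in the neighbourhood. Comparing the sorted diameters of their factors gives $d(\theta,\theta')\ge c\varepsilon$.

The joint hidden chain has the same law in both models. We can generate it by redrawing it from its stationary law with probability $\delta^K$ at each step, and using the residual transition kernel otherwise. Revealing the redrawing times can only increase the divergence, and splits the data into independent blocks.

After whitening, a block of length $n$ has the form in Lemma 4, with $B^2\le Cn$ and $V$ linear in $u$. The law of its hidden path is invariant under permutations of the identical chains. So the coefficient of $\varepsilon^j$ in its likelihood ratio is a symmetric polynomial of degree $j$ in $u$, and Lemma 4 applies. The total divergence is at most
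$$CT\sum_{n\ge1}(1-\delta^K)^{n-1}(\varepsilon^2n)^\kappa e^{C\varepsilon^2n}\le CT\varepsilon^{2\kappa}$$
for small $\varepsilon$. Take $\varepsilon=cT^{-1/(2\kappa)}$ and apply Le Cam's two-point bound [16].

(b) Let $\theta_0$ be the F-GMM with $b=0$ and $\Sigma=I$ whose factors are all uniform on one regular simplex of side $\frac12$. Part (a) gives the term $T^{-1/(2K)}$. Its constant does not depend on $L$, since coordinates orthogonal to the simplex are pure noise. As $K\ge2$, this proves (b) for bounded $L$.

For large $L$, choose $e^{cL}$ unit vectors $v$ orthogonal to the simplex, with pairwise inner products at most $\frac12$ in absolute value. Define $\theta_v$ by adding $\varepsilon v$ to the first atom of the first factor, subtracting it from the first atom of the second, and recentring. For small $\varepsilon$ these models lie in $\Theta$. Their components orthogonal to the simplex show that they are pairwise at least $c\varepsilon$ apart.

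Apply Lemma 4 with
$$V=\big(\mathbf 1(r^1=e_1)-\mathbf 1(r^2=e_1)\big)v,\qquad V'=0.$$
Exchanging $r^1$ and $r^2$ preserves $Y$ and negates $V$, so the first-order term vanishes. For $T$ observations, the divergence of $\theta_v$ from $\theta_0$ is therefore at most $CT\varepsilon^4$. Fano's inequality [16] with $\varepsilon=c(L/T)^{1/4}$ gives the other term.

(c) Take the pair from (a) at the model $\theta_0$ of (b). Apart from the noise, their cumulants of order $j$ are one fixed tensor multiplied by $\sum_k(1+\varepsilon u_k)^j$ and by $\sum_k(1+\varepsilon u'_k)^j$. These sums agree for $j<K$. The distributions differ by Lemma 3. $\square$

## 5 Conclusions and Discussion

We have shown that the exponents in learning a regular factorial model are set by its $K$ factors and not by its $M^K$ clusters. Quadratically many moments identify it, and the optimal error is $T^{-1/(2K)}$ for both the mixture and the hidden Markov version. No shared component, incoherence or separation between factors is needed.

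These results are statistical. The constant in Theorem 3 comes from compactness, and we do not claim that the minimization in Algorithm 1 is efficient. Three questions remain open: whether $O(K)$ moments suffice, whether the moment bounds can be made independent of $\delta$, and whether the local upper bound in Theorem 4(b) also holds for $M=2$.
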